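# A Square Law for the Threshold of Maximum Likelihood Delay Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

The delay of a pulse of duration about $e^{-RT}$ is estimated in white Gaussian noise, on a cyclic interval of length $T\to\infty$. The shape of the pulse may vary with $T$, and it may be received on several branches whose gains are known only up to a compact group of rotations. We show that if the threshold of the best estimator is $x$ times the Shannon limit, then that of the joint maximum likelihood estimator is at most $\min\{x^2,x(x+5)/2\}$ times this limit. The worst case is at least $x(x+1)/2$, and quadratic growth occurs even for known scalar pulses. For the associated spin glass, the worst-case threshold is linear in $x$ at each temperature at or above that of the true posterior. At each lower temperature it is quadratic, up to a logarithmic factor.

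## 1. Introduction

A receiver that estimates the position of a narrow pulse makes gross (anomalous) errors once the signal-to-noise ratio (SNR) falls below a threshold [16, Chap. 8]. For a pulse of power $P$ and duration about $e^{-RT}$, in noise of spectral density $N_0/2$, no receiver avoids these errors unless $C=P/N_0$ is at least $R$. We call this the Shannon limit.

Merhav [10] described this effect as a phase transition. He gave the posterior of the delay a variable inverse temperature $\beta$, so that $\beta=2/N_0$ is the true posterior and $\beta=\infty$ is maximum likelihood (ML) estimation. In his phase diagram for a rectangular pulse, the ordered phase ends on the line $R=C$ for all $\beta\ge 2/N_0$. The same vertical line appears when an unknown amplitude is estimated jointly with the delay. In both cases, ML estimation has the best possible threshold.

In this paper, we ask how far this line can move when the pulse has a fine structure that grows with $T$, or when many amplitudes are unknown. We take a cyclic delay, and assume that the unknown amplitudes range over an orbit of a compact group of rotations. Suppose that some estimator avoids anomalies whenever $C>xR$. We find that the worst-case ML threshold, in units of $R$, lies between

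$$\frac{x(x+1)}{2}\qquad\text{and}\qquad\min\Big\{x^2,\ \frac{x(x+5)}{2}\Big\}.$$

Thus ML estimation at most doubles the gap to the Shannon limit, in decibels. For large gaps, the worst case is twice the gap less 3 dB, up to a vanishing error. We also locate the temperature at which the doubling sets in. The worst-case threshold grows like $x$ for each $\beta\le 2/N_0$, and at least like $x^2/\ln x$ for each $\beta>2/N_0$, even for known scalar pulses.

In spin glass theory, $\beta=2/N_0$ is the Nishimori temperature, and a phase boundary that bends back below it is called *reentrant*. Nishimori [13] argued that the boundary is vertical. Pei [14] recently proved that it is vertical in the Sherrington–Kirkpatrick model, but reentrant near the triple point of the Ising $p$-spin models and on a decorated lattice. In estimation, ML attains the optimal threshold in spherical tensor principal component analysis [7]. Niles-Weed and Zadik [12] conjectured its optimality in their all-or-nothing setting, and [4] gives a partial result. Zadik [17] related the waveform errors of the ML and Bayes estimators after integration over all SNRs. Thresholds of particular pulses are computed in [9].

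Reentrance itself is therefore known. We are not aware of an earlier bound on its extent that holds for all pulses, or of examples that match such a bound.

Section 2 sets up the model and collects the tools. Section 3 derives the upper bounds. Section 4 constructs systems that come close to them, and Section 5 concludes.

## 2. Background

Time runs over a circle of length $T$. A *system of rate* $R>0$ specifies, for each $T$:

- an integer $K$ with $\ln K=RT+o(T)$, and the duration $\Delta=T/K$;
- a unit-energy pulse $s(t)\in\mathbb R^d$ of bounded variation, supported on $[0,\Delta]$;
- a closed subgroup $G$ of the orthogonal group $O(d)$.

The dependence of $d$, $s$ and $G$ on $T$ is unrestricted. Put $s_{\tau,g}(t)=g\,s(t-\tau)$. After normalization, the received signal is

$$r=\lambda s_{\tau,g}+n,\qquad \lambda^2=2CT,$$

where $n$ is standard white noise on $d$ branches and $(\tau,g)$ is uniformly distributed. The case $d=1$, with $G$ trivial, is that of a *known scalar pulse*.

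An estimate is *anomalous* if $|\hat\tau-\tau|>\Delta$ on the circle. An estimator is *reliable at* $C$ if its probability of anomaly tends to zero as $T\to\infty$. Let $C_*$ be the infimum of the values of $C$ at which some estimator is reliable. Since the receiver can add noise, a reliable estimator exists at every $C>C_*$.

Let $\mu$ be the law of $s_{\tau,g}$, and let $\sigma$ denote a generic signal. For $b>0$, define the free energy and the Gibbs measure

$$F(r)=\frac1b\ln\int e^{b\langle r,\sigma\rangle}\mu(d\sigma),\qquad \mu_r(d\sigma)=e^{b\langle r,\sigma\rangle-bF(r)}\mu(d\sigma).$$

We take $b=B\lambda$, where $B=\beta N_0/2$ in the notation of [10], and estimate the delay by a draw of $(\tau,g)$ from the Gibbs measure. Thus $B=1$ gives the true posterior. For $B=\infty$, $F$ is the maximal correlation and the estimator is joint ML. The maximum exists, because bounded variation gives the correlator continuous sample paths.

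Let $C_B$ be the infimum of those $C'$ for which this estimator is reliable at every $C>C'$. Our object is the worst-case threshold

$$Y_B(x)=\sup\{C_B/R:\ \text{systems of rate }R\text{ with }C_*\le xR\},\qquad x\ge1 .$$

The same supremum over known scalar pulses is denoted by $Y_B^\circ(x)$.

We use the following known facts. Here $Z$ is a standard Gaussian vector with law $\gamma$, and $D(\cdot\|\cdot)$ is relative entropy. First, if $f$ is 1-Lipschitz, then [1]

$$\ln \mathbb E e^{\theta(f(Z)-\mathbb Ef(Z))}\le\theta^2/2 . \tag{1}$$

Second, if $f$ is convex and Lipschitz, then $\theta\mapsto\theta^{-1}\ln\mathbb Ee^{\theta f(Z)}$ is convex (Chen [3, Theorem 1]). Its chord over $[1,2]$ shows that, when $L=e^{f(Z)}$ has mean one,

$$\ln\|L\|_\alpha\le(\alpha-1)\ln\|L\|_2,\qquad 1\le\alpha\le2 . \tag{2}$$

Its tangent at the origin gives

$$\ln \mathbb E e^{\theta(f(Z)-\mathbb Ef(Z))}\ge\tfrac12\theta^2\operatorname{Var}f(Z),\qquad\theta\ge0 . \tag{3}$$

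Inequality (2) extends to mixture likelihood ratios in white noise, by conditioning on finitely many Fourier coefficients and taking the $L^2$ limit.

Third, if $Z,Z'$ are jointly Gaussian standard vectors with cross-covariance $tI$, $0\le t\le1$, then Nelson's hypercontractivity [11] gives

$$\mathbb E f(Z)f(Z')\le\|f(Z)\|_{1+t}^2 . \tag{4}$$

Fourth, let $d\nu/d\gamma$ be smooth and bounded away from $0$ and $\infty$, with bounded derivatives. Give the path $(X_t)_{0\le t\le1}$ the density $(d\nu/d\gamma)(X_1)$ relative to Wiener measure. Föllmer's representation (see [8]) states that

$$X_t=W_t+\int_0^tU_{t'}\,dt',\qquad \tfrac12\int_0^1\mathbb E\|U_t\|^2dt=D(\nu\|\gamma), \tag{5}$$

where $W$ is a Brownian motion and $U$ is adapted to $X$.

Finally, for probability measures $P'$ and $P''$,

$$\int f\,dP'\le D(P'\|P'')+\ln\int e^f\,dP'' . \tag{6}$$

## 3. A Physical Perspective on the ML Threshold

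By symmetry, we may analyze the Gibbs estimators with $s$ as the transmitted signal. Define

$$\delta=\delta(\lambda)=\mathbb EF(\lambda s+n)-\mathbb EF(n),\qquad A(w)=\ln\int e^{w\langle\sigma,s\rangle}\mu(d\sigma).$$

Thus $\delta$ is the gain in free energy due to the signal. The function $A$ is the cumulant generating function of the autocorrelation at a random offset.

Anomalous signals are orthogonal to $s$, so their Gibbs mass is at most $e^{b[F(n)-F(r)]}$. For ML, an anomaly forces $F(r)\le F(n)$. Both $F(r)$ and $F(n)$ have variance at most one. Hence *the estimator is reliable whenever $\delta\to\infty$*.

We need one more consequence of symmetry. Let $b<\infty$ and draw $\sigma$ from $\mu_n$, the Gibbs measure of pure noise. Applying a shift and an element of $G$ to both $n$ and $\sigma$ preserves their joint law and leaves $F(n)$ unchanged. Therefore

$$\sigma\sim\mu,\qquad \sigma\text{ is independent of }F(n). \tag{7}$$

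In particular, for fixed $b$, the convex function $\delta(\lambda)$ has derivative $\int\langle\sigma,s\rangle\, d\mu=\|\int\sigma\, d\mu\|^2\ge0$ at the origin. So $\delta$ is nonnegative and nondecreasing for $\lambda\ge0$. Likewise, $A(w)\ge0$ for $w\ge0$.

### What reliable estimation requires

Suppose that some estimator is reliable at $C_0$, and put $\lambda_0^2=2C_0T$. Divide the circle into $K$ slots of length $\Delta$. Let $\mu^{(j)}$ be the law of the signal given that $\tau$ is in slot $j$, and let

$$L_j=\int e^{\lambda_0\langle r,\sigma\rangle-\lambda_0^2/2}\mu^{(j)}(d\sigma)$$

be the corresponding likelihood ratio against pure noise.

Let $\mathcal E_j$ be the event that $\hat\tau$ falls in slot $j$ or in one of its two neighbors. At most three of these events occur together. With expectations and norms taken under pure noise, Hölder's inequality bounds the probability $P_c$ of no anomaly by

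$$P_c\le\frac1K\sum_j\mathbb E[L_j1_{\mathcal E_j}]\le\|L_0\|_{1+\eta}\,(3/K)^{\eta/(1+\eta)},\qquad 0<\eta\le1 .$$

Since $\mu^{(0)}\le K\mu$,

$$\|L_0\|_2^2=\iint e^{\lambda_0^2\langle\sigma,\sigma'\rangle}\mu^{(0)}(d\sigma)\,\mu^{(0)}(d\sigma')\le Ke^{A(\lambda_0^2)} .$$

By (2), therefore,

$$\ln P_c\le\frac\eta2\big[\ln K+A(\lambda_0^2)\big]-\frac{\eta}{1+\eta}\ln\frac K3 .$$

Letting $T\to\infty$ and then $\eta\to0$, we obtain

$$A(2C_0T)\ge RT-o(T). \tag{8}$$

Since $A(w)\le\ln(1+2e^w/K)$, this contains the Shannon limit $C_*\ge R$. Related converses in terms of the overlap distribution are proved in [12], [15] by conditional second moments.

### The square law

Inequalities (9) and (11) below are claimed for all $\lambda\le b\le\infty$. Their proofs use only invariance, and not the support of $s$. It suffices to prove them for finite $b$ and in finite dimension.

Indeed, project $s$ on finitely many Fourier modes and renormalize. This commutes with shifts and with $G$. As the number of modes grows, the means and covariances of the correlator converge uniformly. Hence $A$ and $A'$ converge, and so does $\delta$, by Gaussian interpolation. The case $b=\infty$ follows by monotone convergence.

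Let $0\le w\le\lambda^2$ and $\theta=w/\lambda$, so that $\theta\le b$. By Jensen's inequality,

$$e^{\theta F(\lambda s+n)}=e^{\theta F(n)}\Big[\int e^{b\lambda\langle s,\sigma\rangle}d\mu_n\Big]^{\theta/b}\ge e^{\theta F(n)}\int e^{w\langle s,\sigma\rangle}d\mu_n .$$

By (7), the mean of the right side is at least $e^{\theta\mathbb EF(n)+A(w)}$. By (1), the mean of the left side is at most $e^{\theta\mathbb EF(\lambda s+n)+\theta^2/2}$. Thus

$$A(w)\le\frac{w^2}{2\lambda^2}+\frac{w\delta}{\lambda}. \tag{9}$$

This extends to all $w\ge0$, because $A'\le1$ while the right side has slope at least one for $w\ge\lambda^2$.

Take $w=2C_0T$. If $\delta/\lambda\to0$ along a subsequence, then (8) and (9) give $R\le C_0^2/C$. Consequently, every Gibbs estimator with $B\ge1$ is reliable when $C>C_0^2/R$.

### Removing a factor of two

The use of (1) treated $F$ as if it fluctuated like a linear function. We now show that about half as much variance need be charged. We follow Chatterjee [2] in relating fluctuations to the overlap of two systems with correlated disorder, and in bounding that overlap by hypercontractivity. Here the bound is needed on the exponential scale.

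Let $n,n'$ have cross-covariance $tI$, and draw $\sigma\sim\mu_n$ and $\sigma'\sim\mu_{n'}$ independently. For an independent standard Gaussian $Z$, put $\ell_a(\sigma)=e^{a\langle Z,\sigma\rangle-a^2/2}$. Then, for $u\ge0$,

$$e^{u\langle\sigma,\sigma'\rangle}=\mathbb E_Z\big[\ell_{\sqrt u}(\sigma)\,\ell_{\sqrt u}(\sigma')\big].$$

Fix $Z$, put $q=1+t$, and apply (4) to $f(n)=\int\ell_{\sqrt u}\,d\mu_n$. Jensen's inequality and (7) give

$$\mathbb E_{n,n'}f(n)f(n')\le\Big(\int\ell_{\sqrt u}^{\,q}\,d\mu\Big)^{2/q}=e^{ut}L^{2/q},\qquad L=\int\ell_{q\sqrt u}\,d\mu .$$

Here $\ln L$ is convex in $Z$, $\mathbb EL=1$ and $\ln\mathbb EL^2=A(q^2u)$. Averaging over $Z$ and using (2) with $\alpha=2/q$, we get

$$\ln\mathbb Ee^{u\langle\sigma,\sigma'\rangle}\le ut+\frac{1-t}{(1+t)^2}\,A\big((1+t)^2u\big). \tag{10}$$

Now fix $0<w\le\lambda^2/2$, and define $\rho$, $h>0$ and $V$ by

$$\rho=A'(w),\qquad \frac{h^2}2=w\rho-A(w),\qquad V=\frac12+\frac{4h}{3\lambda}+\frac\delta\lambda .$$

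We shall prove that

$$\lambda\rho\le\delta+h\sqrt V . \tag{11}$$

Tilt the pure-noise system toward $s$, by giving $(X,\sigma)$ the law

$$\pi(dz,d\sigma)=\gamma(dz)\,\mu_z(d\sigma)\,e^{w\langle\sigma,s\rangle-A(w)} .$$

By (7), under $\pi$ we have $\mathbb E\langle\sigma,s\rangle=\rho$ and $\mathbb EF(X)=\mathbb EF(n)$. The relative entropy of the tilt is $h^2/2$. Let $\nu$ be the law of $X$, and $\pi_X$ the conditional law of $\sigma$. The chain rule gives

$$h^2/2=D_1+D_2,\qquad D_1=D(\nu\|\gamma),\qquad D_2=\mathbb ED(\pi_X\|\mu_X).$$

Represent $X=X_1$ as in (5), and draw $\sigma$ from $\pi_{X_1}$ given the path. Put $\xi=\lambda s-\int_0^1U_t\,dt$, so that $X+\xi=\lambda s+W_1$. By (6),

$$F(\lambda s+W_1)-F(X)=\frac1b\ln\int e^{b\langle\xi,\sigma\rangle}d\mu_X\ge\int\langle\xi,\sigma\rangle\,d\pi_X-\frac1bD(\pi_X\|\mu_X).$$

Let $\bar\sigma_t$ be the conditional mean of $\sigma$ given the path up to time $t$. Taking expectations,

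$$\delta\ge\lambda\rho-\int_0^1\mathbb E\langle\bar\sigma_t,U_t\rangle\,dt-\frac{D_2}b . \tag{12}$$

To bound $\bar\sigma_t$, continue the path from time $t$ twice, independently, obtaining two signals $\sigma$ and $\sigma'$. Then $\mathbb E\|\bar\sigma_t\|^2=\mathbb E\langle\sigma,\sigma'\rangle$. Without the tilt, this experiment produces exactly the pair in (10). The relative entropy between the tilted and untilted experiments is at most $h^2$, since the chain rule counts the common part of the path once and the remainder twice. So (6), (9) and (10) give, for every $u>0$,

$$\mathbb E\|\bar\sigma_t\|^2\le t+\frac{h^2}u+\frac{(1-t)(1+t)^2u}{2\lambda^2}+\frac\delta\lambda .$$

The infimum over $u$ of the two middle terms is $\sqrt2\,(1+t)\sqrt{1-t}\;h/\lambda$. Its integral over $t$ is $(14\sqrt2/15)h/\lambda<4h/(3\lambda)$. Hence $\int_0^1\mathbb E\|\bar\sigma_t\|^2dt\le V$.

Put $\theta=h/\sqrt V$. Since $h^2\le2w\le\lambda^2$, we have $V\ge h^2/\lambda^2$, and so $\theta\le\lambda\le b$. Inserting $\langle\bar\sigma_t,U_t\rangle\le\frac\theta2\|\bar\sigma_t\|^2+\frac1{2\theta}\|U_t\|^2$ in (12) yields

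$$\delta\ge\lambda\rho-\frac{\theta V}2-\frac{D_1+D_2}\theta=\lambda\rho-h\sqrt V,$$

which is (11).

To apply it, write $x_0=C_0/R\ge1$ and $y=C/R$, and assume that $y>x_0(x_0+5)/2$. Then $w=2C_0T$ is less than $\lambda^2/2$. Suppose that $\delta/\lambda\to0$ along a subsequence. Since $h\le\lambda$, we may also assume that $h/\sqrt{2RT}$ converges to some $z$.

By (8) and the definition of $h$, we have $\rho\ge(1+z^2)/(2x_0)-o(1)$. Then (11) gives

$$y\le x_0^2\Big(\frac{2z}{1+z^2}\Big)^2\Big(\frac12+\frac{4z}{3\sqrt y}\Big)\le x_0^2\Big(\frac12+\sqrt{\frac3y}\Big),$$

where we used $4z^3/(1+z^2)^2\le3\sqrt3/4$. As $y>x_0^2/2$, it follows that $y\le x_0^2/2+\sqrt6\,x_0$. This contradicts the assumption on $y$, because $\sqrt6<5/2$. Thus $\delta\to\infty$. Letting $x_0$ decrease to $x$, we have proved the following.

**Theorem 1.** *For every $x\ge1$ and $1\le B\le\infty$,*

$$Y_B(x)\le\min\{x^2,\ x(x+5)/2\}.$$

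In particular, the vertical line of [10] is shared by every system that attains the Shannon limit: if $C_*=R$, then $C_B=R$ for all $B\ge1$.

### High temperatures

Let $0<B\le1$ and $B^2C>C_0>C_*$. Then $b\le\lambda$, so $\delta(\lambda)\ge\delta(b)$.

Let $\mathcal D(a^2)$ be the relative entropy between $a\sigma+n$, with $\sigma\sim\mu^{(0)}$, and pure noise. It equals $a^2/2$ minus the mutual information, so it is convex in $a^2$ [6], and $\mathcal D(0)=0$. Data processing with the events $\mathcal E_j$, for a uniformly random $j$, gives $\mathcal D(\lambda_0^2)\ge P_c\ln(K/3)-\ln2$.

The likelihood ratio of the full mixture at amplitude $b$ is $e^{bF-b^2/2}$. Its logarithm has nonpositive mean under pure noise, and the ratio is at least $1/K$ times that of a single slot. Hence

$$b\,\delta(b)\ge\mathcal D(b^2)-\ln K\ge\Big(\frac{B^2C}{C_0}-1-o(1)\Big)RT .$$

Again $\delta\to\infty$, and therefore

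$$Y_B(x)\le x/B^2,\qquad 0<B\le1 . \tag{13}$$

## 4. Joint ML Estimation of Delay and Many Weak Amplitudes

We now put a fraction $\epsilon\in(0,1)$ of the energy in a known rectangular pulse, and spread the rest over many weak blocks.

A *block* consists of a closed group $H\subset O(M)$, a unit vector $v\in\mathbb R^M$ and an amplitude $a>0$. For $0<B\le\infty$, its free energy is

$$\phi(z)=\frac1{Ba}\ln\int_He^{Ba\langle z,gv\rangle}dg,$$

read as $\max_g\langle z,gv\rangle$ when $B=\infty$. This function is convex and 1-Lipschitz. Define the variance and the response of the block by

$$S=\operatorname{Var}\phi(Z),\qquad \Gamma=a^{-1}\,\mathbb E[\phi(av+Z)-\phi(Z)].$$

As with $\delta$, we have $\Gamma\ge0$. We shall show that

$$Y_B(1/\epsilon)\ge\frac{S_\epsilon}{\Gamma_\epsilon^2},\qquad S_\epsilon=\epsilon+(1-\epsilon)S,\qquad \Gamma_\epsilon=\epsilon+(1-\epsilon)\Gamma . \tag{14}$$

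Fix $C<RS_\epsilon/\Gamma_\epsilon^2$. Let $N=\lceil2(1-\epsilon)CT/a^2\rceil$ and $\kappa=\sqrt{(1-\epsilon)/N}$, and let $p$ be the unit-energy rectangle on $[0,\Delta]$. Take $d=1+NM$, $G=\{1\}\times H^N$ and

$$s(t)=p(t)\,\big(\sqrt\epsilon,\ \kappa v,\dots,\kappa v\big).$$

Divide each slot into $J=\lceil T^3\rceil$ cells, whose endpoints we call grid points. Put

$$X(\tau)=\int r(t)\,p(t-\tau)\,dt=(X_0,X_1,\dots,X_N)(\tau).$$

First, $C_*\le R/\epsilon$. To see this, operate the system at any $C'>R/\epsilon$ and maximize $X_0$ over the grid. At the grid point nearest to the true delay, $X_0=\sqrt{2\epsilon C'T}+O_P(1)$. With high probability, $X_0\le\sqrt{2\ln(KJ)}$ at all anomalous grid points. This estimator is therefore reliable.

It remains to show that the Gibbs estimator fails at $C$. It suffices to consider those $T$ for which $N$ needs no rounding, so that $\kappa\lambda=a$. With true delay zero, $X(\tau)$ is Gaussian with identity covariance and mean

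$$[1-|\tau|/\Delta]_+\,\big(\lambda\sqrt\epsilon,\ av,\dots,av\big). \tag{15}$$

Integrating over $G$, we find that the Gibbs density of the delay is proportional to $e^{b\Phi(X(\tau))}$, where

$$\Phi(X)=\sqrt\epsilon\,X_0+\kappa\sum_{k=1}^N\phi(X_k).$$

For $B=\infty$, the estimator maximizes $\Phi(X(\tau))$. The function $\Phi$ is 1-Lipschitz. Let $\Phi_0$ be its mean under pure noise.

Within a cell, each noise coordinate of $X(\tau)$ changes by the difference of two Gaussian martingales, each of variance at most $2/J$. Each of these exceeds $T^{-1/2}$ in absolute value with probability at most $2e^{-T^2/4}$. The mean changes by $O(\lambda/J)$ per coordinate. Since $d=O(T)$, a union bound shows that, with high probability, $X$ varies by $O(1)$ in norm on every cell. The same then holds for $\Phi(X)$.

There are $O(J)$ non-anomalous cells. By convexity and (15), the mean of $\Phi$ at their grid points is at most $\Phi_0+\lambda\Gamma_\epsilon$. So by (1), with high probability,

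$$\max_{|\tau|\le\Delta}\Phi(X(\tau))\le\Phi_0+\Gamma_\epsilon\sqrt{2CT}+O(\sqrt{\ln T}). \tag{16}$$

On the other hand, the vectors $X(j\Delta)$, $2\le j\le K-2$, are independent and standard. For each of them, $\sqrt N(\Phi-\Phi_0)$ is distributed as a sum of $N$ independent copies of

$$\psi=\sqrt\epsilon\,Z_0+\sqrt{1-\epsilon}\,[\phi(Z)-\mathbb E\phi(Z)],$$

where $Z_0$ is a standard Gaussian variable independent of $Z$. This is a convex function of a Gaussian vector, with variance $S_\epsilon$. By (3), its Cramér rate function at $z>0$ is at most $z^2/(2S_\epsilon)$. As $N/T$ is constant, Cramér's theorem gives, for every $R'>0$,

$$\Pr\big\{\Phi\ge\Phi_0+\sqrt{2S_\epsilon R'T}\big\}\ge e^{-R'T-o(T)} .$$

Choose $R'<R$ with $S_\epsilon R'>C\Gamma_\epsilon^2$. With high probability, this level is reached at some $j\Delta$. Throughout the adjoining anomalous cell, $\Phi$ then exceeds the bound (16) by a positive multiple of $\sqrt T$. So the ML estimate is anomalous. For finite $B$, the non-anomalous Gibbs mass is at most $2Je^{-cT}$, for some $c>0$. Thus $C_B\ge C$, which proves (14).

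### A known scalar pulse

The delay can itself play the part of the unknown amplitudes. Call a block *harmonic* if $\mathbb R^M=\mathbb C^m$ and $H$ is the circle group, acting so that the orbit of $v=v_0$ is

$$v_\omega=m^{-1/2}\big(e^{2\pi ij\omega}\big)_{j=1}^m,\qquad\omega\in\mathbb R/\mathbb Z .$$

We show that *for harmonic blocks, (14) holds for $Y_B^\circ$ as well*. We use the classical fact that lacunary frequencies behave like independent phases.

Fix an integer $Q>m$, put $f_k=JQ^{k-1}/\Delta$, and take

$$s(t)=p(t)\Big[\sqrt\epsilon+\kappa\sqrt{\frac2m}\sum_{k=1}^N\sum_{j=1}^m\cos(2\pi jf_kt)\Big].$$

The frequencies $jf_k$ are distinct multiples of $J/\Delta$. The tones are therefore orthogonal over any interval of one cell length, and $s$ has unit energy. Define $X_0$ as before, and define $X_k\in\mathbb C^m$ by

$$X_{k,j}(\tau)=\sqrt2\int r(t)\,p(t-\tau)\,e^{2\pi ijf_kt}\,dt .$$

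The vector $X(\tau)$ again has identity covariance, and at grid points its mean is (15). The preceding estimates on $X$ and $\Phi(X)$, and the bound $C_*\le R/\epsilon$, hold without change. The correlator is now

$$\langle r,s(\cdot-\tau)\rangle=\sqrt\epsilon\,X_0(\tau)+\kappa\sum_k\langle X_k(\tau),v_{f_k\tau}\rangle .$$

Let $\tau$ be uniform on a cell. The base-$Q$ digits $e_1,e_2,\dots$ of its relative position in the cell are independent and uniform, and $f_k\tau \bmod 1$ lies in $[e_k/Q,(e_k+1)/Q]$. Hence the phases can be coupled, within $1/Q$ each, to independent uniform phases.

Since $\|v_\omega-v_{\omega'}\|\le2\pi m|\omega-\omega'|$, this replacement changes the correlator by at most $2\pi m\|X\|/Q$. By (1) and a union bound, $\max_\tau\|X(\tau)\|=O(\sqrt T)$ with high probability, with a constant independent of $Q$.

It follows that $b^{-1}$ times the logarithm of the cell average of $e^{b\langle r,s(\cdot-\tau)\rangle}$ equals the value of $\Phi(X)$ at the grid point, up to $O(1+\sqrt T/Q)$. The same holds for the maximum of the correlator over the cell. For a large fixed $Q$, this error is smaller than the margin found above, and the estimator fails at $C$ as before.

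### Choice of the block

Suppose that the orbit of $v$ has mean zero. Then $\mathbb E\nabla\phi(Z)=0$, and convexity gives

$$\Gamma\le\mathbb E\langle\nabla\phi(av+Z),v\rangle\le\mathbb E\big|e^{a\langle Z,v\rangle-a^2/2}-1\big|\le\sqrt{e^{a^2}-1}.$$

So $\Gamma\to0$ as $a\to0$. Since $S\ge0$, a harmonic block yields

$$Y_B^\circ(x)\ge x,\qquad x>1,\quad 0<B\le\infty . \tag{17}$$

For $B=\infty$ and $H=O(M)$, we have $\phi(z)=\|z\|$, whose variance tends to $1/2$ as $M\to\infty$. For $B=\infty$ and the harmonic block with $m=1$, $\phi(Z)$ is Rayleigh distributed, with variance $2-\pi/2$. Letting $a\to0$ in (14), with $\epsilon=1/x$, we obtain the following.

**Theorem 2.** *For every $x>1$,*

$$Y_\infty(x)\ge\frac{x(x+1)}2,\qquad Y_\infty^\circ(x)\ge x+\Big(2-\frac\pi2\Big)x(x-1).$$

*Together with Theorem 1, this gives $Y_\infty(x)=x^2/2+O(x)$.*

Now fix $1<B<\infty$. We seek a block that is glassy at this temperature, although it hardly responds to its own signal. Take the harmonic block with large $m$, and put

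$$\ell=\sqrt{2\ln m},\qquad a=\ell/\sqrt B .$$

The process $\xi(\omega)=\langle Z,v_\omega\rangle$ has covariance $\chi(\omega)=m^{-1}\sum_{j=1}^m\cos2\pi j\omega$. This vanishes at the nonzero multiples of $1/m$ on the circle, and $|\chi(\omega)|\le1/(2m|\omega|)$ for $|\omega|\le1/2$. Since $\mathbb E|\xi'(\omega)|\le2\pi m$, the expected maximum of $\xi$ over an arc of length $1/m$ is at most $2\pi$. By (1), for a union $I$ of $k$ such arcs,

$$\mathbb E\max_I\xi\le2\pi+\sqrt{2\ln k}. \tag{18}$$

We first bound $S$ from below; for maxima, a bound of the same kind appears in [5]. The Hessian of $\phi$ is $Ba$ times the Gibbs covariance of $v_\omega$. It is therefore positive semidefinite, with trace $Ba(1-\|\nabla\phi\|^2)$. Gaussian integration by parts and (18) give

$$Ba\,\big(1-\mathbb E\|\nabla\phi\|^2\big)=\mathbb E\langle Z,\nabla\phi\rangle\le\ell+2\pi .$$

Thus $\mathbb E\|\nabla\phi\|^2\ge1-B^{-1/2}-o(1)$.

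Let $w_j$ be the squared norm of the Hermite component of $\phi$ of degree $j\ge1$. The inequality $(\sum jw_j)^2\le(\sum w_j)(\sum j^2w_j)$ reads

$$\big(\mathbb E\|\nabla\phi\|^2\big)^2\le S\,\big(\mathbb E\|\nabla\phi\|^2+\mathbb E\|\nabla^2\phi\|_{\rm HS}^2\big)\le S\,(1+B\ell^2).$$

Hence $S\ge c_1/\ln m$ for large $m$, where $c_1>0$ depends only on $B$.

Next we bound $\Gamma$ from above. Choose $\eta>0$ so small that $\zeta=1-B^{-1/2}-\eta-\sqrt\eta$ is positive. Let $k=\lceil m^\eta\rceil$ and $I=[-k/m,k/m]$. Define $\phi_I$ like $\phi$, with the integral restricted to $I$.

For each $\omega$, the $m$ variables $\xi(\omega+j/m)$ are independent and standard. Keeping only the largest of them, and using Jensen's inequality over $\omega\in[0,1/m]$, gives the first bound below. The second follows from (18):

$$\mathbb E\phi\ge(1-o(1))\ell-\frac{\ln m}{Ba},\qquad \mathbb E\phi_I\le\frac{\ln(2k/m)}{Ba}+2\pi+\sqrt{2\ln2k}.$$

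Therefore $\Xi=a+\phi_I(Z)-\phi(Z)$ has mean at most $-(\zeta-o(1))\ell$. It is 2-Lipschitz, so (1) gives

$$\Pr\{\Xi>-\zeta\ell/2\}\le m^{-\zeta^2/16+o(1)} .$$

Adding $av$ to $Z$ raises $\xi$ by $a\chi$. This is at most $a$ on $I$ and at most $a/(2k)$ elsewhere. Hence

$$\phi(av+Z)-\phi(Z)\le\frac a{2k}+\frac1{Ba}\ln\big(1+e^{Ba\,\Xi}\big).$$

Take expectations, splitting according to whether $\Xi>-\zeta\ell/2$, and note that $\Xi\le a$ always. We get $\Gamma\le m^{-c_2}$ for large $m$, where $c_2>0$ depends only on $B$.

Finally, take $\epsilon=1/x$ and $m=\lceil x^{1/c_2}\rceil$. Then $\Gamma_\epsilon\le2/x$, while $S_\epsilon$ is at least a constant multiple of $1/\ln x$. Combining (13), (14) and (17), we arrive at the last result.

**Theorem 3.** *If $0<B\le1$, then for all $x>1$,*

$$x\le Y_B^\circ(x)\le Y_B(x)\le x/B^2 .$$

*If $1<B<\infty$, there is $c_B>0$ such that, for all sufficiently large $x$,*

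$$c_B\,x^2/\ln x\le Y_B^\circ(x)\le Y_B(x)\le x(x+5)/2 .$$

### Discussion

The sources of the loss can be read from (14). The weak blocks say almost nothing about the delay, and a good receiver ignores them. The ML receiver fits them to the noise at every candidate delay. It therefore collects their fluctuations, with almost no gain in signal. The known component supplies only the fraction $\epsilon$ of the correlation, so the effective SNR falls by a factor of order $\epsilon^2$ instead of $\epsilon$. This resembles the loss found in [10] for a mismatched correlator, although the receiver here uses the correct model.

At finite $B>1$, the fitting is done by blocks that freeze. Components that freeze on cooling also drive the reentrance on the lattice of [14].

For a numerical illustration, let the optimal threshold be at most 10 dB above the Shannon limit. The worst-case ML threshold is then between 17.4 dB and 18.8 dB above that limit. For known scalar pulses, the worst case exceeds 16.8 dB.

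These examples do not conflict with the extension in [10] to other fixed pulse shapes. Our pulses contain a number of tones, or branches, proportional to $T$. Their highest tone is at frequency $e^{O(T)}$, but it is exponentially larger than $1/\Delta$. The rate $R$ refers throughout to the duration of the pulse, which defines an anomaly.

## 5. Summary and Conclusion

For cyclic delay estimation with amplitudes unknown up to a compact group of rotations, we bounded the retreat of the ordered phase below the temperature of the true posterior. A system whose optimal threshold is $x$ times the Shannon limit has an ML threshold at most $x^2$ times that limit, and the worst case is $x^2/2+O(x)$. The worst-case growth exponent in $x$ is one for $0<\beta\le2/N_0$ and two for $\beta>2/N_0$.

Three finer questions remain open. We do not know whether $Y_\infty(x)$ equals $x(x+1)/2$ exactly. For known scalar pulses, we have only placed the coefficient of $x^2$ between $2-\pi/2\approx0.43$ and $1/2$. Finally, we do not know whether the logarithm in Theorem 3 can be removed.
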